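# The price of binding modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a concept is described by a short set of rules, and that we know it can also be described using relations with fewer arguments. Can the second description be kept short? The question matters for Valiant's robust logic, whose algorithms are polynomial in the number of rules but exponential in the arity.

We show that saving a single argument can cost exponentially many rules. We consider rule sets with total preconditions and linear threshold connectives, in which a connective receives a value as soon as its known arguments force one. For every $\alpha\ge3$ and infinitely many numbers $n$ of tokens, we construct a set of $O(n^3)$ rules of arity $\alpha+1$ that accepts the same partially obscured scenes as some rule set of arity 3. Yet every rule set of arity $\alpha$ that does so, recursive or not, has more than $2^{n^{1/7}}$ rules. The bound needs no complexity assumption, and it also holds for approximation under a symmetric distribution.

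If only completely visible scenes are considered, the cost of lowering the arity is always polynomial if and only if propositional interpolants have polynomial size. The same construction shows that fixed-point logic with counting defines every polynomial-time property of bounded-variable infinitary counting logic if and only if all disjoint pairs of NP languages are separable in polynomial time.

*Keywords:* Robust logic; Binding problem; Arity; Lower bounds; Finite variable logics; Zero knowledge

## 1. Introduction

Robust logic [19] is a system in which relational rules can be both learned and soundly chained. A relation of arity $\alpha$ has $n^\alpha$ bindings in a scene of $n$ tokens, so the system is feasible only when the arity is small. Valiant therefore relies on an assumption that he calls *binding modularity*: knowledge can be divided into pieces that each mention few objects at a time. The expense of bindings also motivates his recent proposal for language models [20].

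One way for this assumption to fail is well understood. Some concepts have no definition of small arity at all [3,9]. Our concern is with the concepts that do have one. One might hope that a concept that is easy to compute, and is definable with small arity, has a definition with both virtues. The arity could then always be brought down to its logical minimum at polynomial cost.

We show that this is false. The rule sets below have total preconditions and threshold connectives, and are evaluated as described in Section 2. For each fixed $\alpha\ge3$ we prove the following.

(i) *Obscured scenes.* For infinitely many $n$, some set of $O(n^3)$ rules of arity $\alpha+1$ has an equivalent of arity 3, but no equivalent of arity $\alpha$ with at most $2^{n^{1/7}}$ rules. Under a suitable symmetric distribution, rule sets of that size and arity do barely better than guessing (Theorem 1).

(ii) *Complete scenes.* If equivalence is required only when all base relations are visible, then reduction from arity $\alpha+1$ to arity $\alpha$ has polynomial cost, whenever it is possible at all, exactly if propositional interpolants have polynomial size (Theorem 2). The cost is thus superpolynomial unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$.

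(iii) *Counting logics.* Otto's question [17] of whether fixed-point logic with counting captures the polynomial-time part of bounded-variable infinitary counting logic is equivalent to the separability of disjoint NP pairs (Theorem 3). His inversion and canonization problems for $\alpha$ variables have no polynomial-time solutions unless, respectively, $\mathrm P=\mathrm{NP}$ or the polynomial hierarchy collapses (Theorem 4). The structures used here have one ternary relation.

All of these results come from one construction, which writes a satisfying input of a circuit into a scene. Three variables suffice to check that the scene holds such an input, and $\alpha+1$ variables suffice to read it. With $\alpha$ variables nothing further can be found out about it, even by counting. The scene is in effect a zero-knowledge proof for a verifier of limited arity.

Hiding bits in this way is a known technique [3]. The difficulty is to let three variables check *nonlinear* equations among the hidden bits.

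## 2. Scenes and rules

We fix a finite set of *base* relations on $n$ tokens. A *scene* gives each base atom a value 0, 1 or "obscured". It is *complete* if no base atom is obscured. The identity relation is always available and visible. All other relations are initially obscured, and one of them, the goal $G$, has no arguments. Constants implicit in $O(\cdot)$ may depend on $\alpha$ and on the base relations.

As in [19], a rule has the form

$$\forall a_1,\dots,a_s\ \big[f(e_1(R_{i_1}),\dots,e_p(R_{i_p}))\equiv R(a_1,\dots,a_s)\big],$$

where each expression $e_j$ applies its own string of quantifiers to a single relation. Recursion is allowed, as are several rules for one relation. We adopt three conventions throughout.

- Preconditions are total. An unrestricted precondition could decide any concept by itself.
- Connectives are linear threshold functions, the class recommended in [19]. Their fan-in and real weights are arbitrary.
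- A rule set has *arity* $\alpha$ if all its relations, including compound ones, have at most $\alpha$ arguments. Inequality constraints inside an expression mention only variables that occur in its relation.

The *derivable* values form the least set that contains the visible values and is closed under the rules, in the following sense. An existential quantifier yields 1 when some instance has value 1, and 0 when all instances have value 0. Universal quantifiers are dual. Write a connective as a test of whether the true literals have weight at least $\theta$, where the weights are nonnegative and total $W$. It yields 1 when the literals derived true weigh at least $\theta$, and 0 when those derived false weigh more than $W-\theta$.

Thus a connective need not wait for all its arguments. When no atom receives both values, these are the values found by the general deduction algorithm of [19, Section 3.4.2]. If some atom does receive both, we keep all derivations and do not model that algorithm's tie-breaking. The rule sets we construct never produce such conflicts.

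**Definition.** A rule set *accepts* a scene if $G=1$ is derivable. Two rule sets are *equivalent* on $n$ tokens if they accept the same scenes, and *weakly equivalent* if they accept the same complete scenes.

**Fact 2.1.** *A first-order sentence with $\alpha$ variables and $s$ distinct subformulas, over relations of arity at most $\alpha$, gives an acyclic rule set of arity $\alpha$ with $O(s)$ rules. Deduction evaluates the sentence in Kleene's three-valued logic.*

**Proof.** Introduce one relation and one rule for each subformula. Conjunction, disjunction and negation are threshold functions. □

We call a sentence *true* in a scene if it receives the value 1 in this way. Note that $\varphi\vee\neg\varphi$ is true exactly when $\varphi$ is determined.

For the lower bounds we use a model that can also count.

**Definition.** An *$\alpha$-variable program* is a sequence of lines, each denoting a Boolean function of tokens $a_1,\dots,a_\alpha$. A line is one of the following:

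(a) a test that a base atom in these variables is visible and has a specified value;

(b) an earlier line with its variables permuted or identified;

(c) a threshold function of earlier lines;

(d) $\exists^{\ge j}a_i\,L$, for an earlier line $L$.

The *outputs* are designated lines that do not depend on the variables. The program is *monotone* if all weights in (c) are nonnegative, and *plain* if $j\in\{1,n\}$ in every line (d).

**Fact 2.2.** *For every rule set $S$ of arity $\alpha$ and every $n$, a plain monotone $\alpha$-variable program of $O(|S|^2n^\alpha)$ lines decides whether $S$ accepts a scene.*

**Proof.** Relations that are neither base relations nor right-hand sides never receive values, so we may merge those of equal arity. This leaves $O(|S|)$ relations.

We simulate deduction in rounds. For each relation we keep one line saying that 1 has been derived and one saying that 0 has. There are $O(1)$ possible expressions for each relation. Each involves at most $\alpha$ variables, and its two lines take $O(1)$ monotone steps to compute. Each rule then needs two monotone threshold lines, whose results are joined to the previous values by disjunction.

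Every round before the last derives a new value, so $O(|S|n^\alpha)$ rounds suffice. □

## 3. Hidden certificates

Fix $\alpha\ge3$ and put $m=\alpha+1$. Arithmetic on bits is modulo 2, and $[P]$ denotes the truth value of $P$.

### 3.1. Syntax

**Definition.** A *task* is a NAND circuit with input $w$ and designated nodes $\mathit{ok},\mathit{out},q_1,\dots,q_k$. Its *size* $h$ is the number of nodes plus $k$. An input $w$ is *admissible* if $\mathit{ok}(w)=1$.

We introduce unknowns $\lambda_i,\mu_i$ for each node $i$ and for one further index 0. The *core* equations are

$$
\begin{aligned}
\lambda_0\mu_0&=1,\\
\lambda_{\mathit{ok}}\mu_0&=1,\\
\lambda_i\mu_0+\lambda_0\mu_i&=0&&\text{for each node }i,\\
\lambda_g\mu_0+\lambda_i\mu_j&=1&&\text{for each gate }g\text{ with inputs }i,j.
\end{aligned}
$$

In their solutions $\lambda=\mu$, $\lambda_0=1$, and $\lambda$ lists the node values on an admissible input. Every admissible input gives such a solution. The $j$th *claim* is the additional equation $\lambda_{q_j}\mu_0=1$, which says that $q_j(w)=1$.

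Each equation $\ell$ has the form $B_\ell(\lambda,\mu)=\beta_\ell$ with $B_\ell$ bilinear. It involves $\lambda_i$ for $i\in I_\ell$ and $\mu_j$ for $j\in J_\ell$, where these sets have one or two members. We omit the subscript $\ell$ when it is clear.

An *edge* is a two-element subset of $\{1,\dots,m\}$. We denote edges by $e,f$, and put $e_0=\{1,2\}$. For each equation $\ell$ there are $m^2$ *cells* $(\ell,u,v)$, with *row* $u$ and *column* $v$ in $\{1,\dots,m\}$. There are three disjoint kinds of *sites*, and the cell $(\ell,u,v)$ *owns*

- the left sites $(i,e)$ with $i\in I_\ell$ and $u\in e$;
- the right sites $(j,f)$ with $j\in J_\ell$ and $v\in f$;
- the face sites $(\ell,e,f)$ with $u\in e$ and $v\in f$.

The base relations are a binary relation $\prec$ and a ternary relation $\mathit{Diff}$. We define disjoint *levels* by the two-variable formulas

$$\mathit{Lev}_d(a)\ :=\ \neg \mathit{Lev}_{<d}(a)\wedge\forall a'\,\big(a'\prec a\to \mathit{Lev}_{<d}(a')\big),$$

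where $\mathit{Lev}_{<d}$ is the disjunction of the earlier levels. List the sites and cells in a fixed order, and let the $d$th level represent the $d$th of them. We can then speak of the tokens of a cell or of an equation, and of the sites that a token owns.

If $a$ and $a'$ both own the site $p$, their *label* at $p$ is the value of

$$\exists a''\,\big(\mathit{Lev}_p(a'')\wedge \mathit{Diff}(a'',a,a')\big).$$

We write it as $\xi^i_e(a,a')$, $\eta^j_f(a,a')$ or $\zeta_{ef}(a,a')$ for a left, right or face site respectively. For tokens of one equation $\ell$, the symbols $\xi_e$ and $\eta_f$ denote the vectors of labels indexed by $I_\ell$ and $J_\ell$.

**Definition.** A scene *certifies* a set of equations if $\prec$ is wholly visible, all the listed levels are nonempty, all labels among the tokens of these equations are determined, and those tokens satisfy the following conditions.

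**(A)** For any three tokens, not necessarily distinct, that own the site in question,

$$
\begin{aligned}
\xi^i_e(a,a'')&=\xi^i_e(a,a')+\xi^i_e(a',a''),\\
\eta^j_f(a,a'')&=\eta^j_f(a,a')+\eta^j_f(a',a''),\\
\zeta_{ef}(a,a'')&=\zeta_{ef}(a,a')+\zeta_{ef}(a',a'')+B\big(\xi_e(a,a'),\eta_f(a',a'')\big).
\end{aligned}
$$

**(B)** If $a,a'$ lie in row $u$ and both their equations involve $\lambda_i$, then $\sum_{e\ni u}\xi^i_e(a,a')=0$. If they lie in column $v$ and both their equations involve $\mu_j$, then $\sum_{f\ni v}\eta^j_f(a,a')=0$.

**(C)** If $a\in(\ell,u,v)$, $a'\in(\ell,u',v)$ and $e=\{u,u'\}$ is an edge, then

$$\sum_{f\ni v}\zeta_{ef}(a,a')=\beta_\ell\,[e=e_0,\ v=1].$$

**(D)** If $a\in(\ell,u,v)$, $a'\in(\ell,u,v')$ and $f=\{v,v'\}$ is an edge, then

$$\sum_{e\ni u}\zeta_{ef}(a,a')=0.$$

Each condition concerns at most three tokens. Determinedness is expressed by $\varphi\vee\neg\varphi$, and once $\prec$ is visible the membership of every token in every level is determined. Hence there is a three-variable sentence $\mathit{Core}$ that is true exactly in the scenes that certify the core. Likewise there is a three-variable sentence $\mathit{Claim}_j$ that is true exactly in those that certify the core together with claim $j$.

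To read the output, fix a core equation $\ell^*$ that involves $\lambda_{\mathit{out}}$. Let $\mathit{Out}$ be the $m$-variable sentence

$$\exists a_1\cdots\exists a_m\ \Big(\bigwedge_u a_u\in(\ell^*,u,1)\ \wedge\ \sum_{u<u'}\xi^{\mathit{out}}_{\{u,u'\}}(a_u,a_{u'})=1\Big).$$

There are $O(h^3)$ triples of cells, each contributing $O(1)$ conditions. So these sentences together have $O(h^3)$ distinct subformulas. If $m$ is allowed to vary, they can still be written down, with shared subformulas, in time polynomial in $h$ and $m$.

### 3.2. Soundness

We first show that the three-variable conditions cannot be met by a scene that holds no solution.

**Proposition 1.** *Suppose that $\mathit{Core}$ is true in a scene with any number of tokens. Then there is an admissible $w$, computable from the task and the scene in polynomial time, such that $\mathit{Out}$ is determined and equals $\mathit{out}(w)$, and $q_j(w)=1$ whenever $\mathit{Claim}_j$ is true.*

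**Proof.** Consider any certified set of equations that contains the core. We give coordinates to its tokens. For each site that they own, choose one of them that owns it as a reference token $o$. Using the reference of the site in question, put

$$x^i_e(a)=\xi^i_e(o,a),\qquad y^j_f(a)=\eta^j_f(o,a),$$

$$z_{ef}(a)=\zeta_{ef}(o,a)+B\big(x_e(o),\,y_f(o)+y_f(a)\big).$$

Apply (A) to $(o,a,a')$, and let primes mark the coordinates of $a'$. We obtain

$$\xi^i_e=x^i_e+x'^{\,i}_e,\qquad \eta^j_f=y^j_f+y'^{\,j}_f,\qquad \zeta_{ef}=z_{ef}+z'_{ef}+B(x_e,\,y_f+y'_f).\tag{3.1}$$

By (B), the sum $X^i_u=\sum_{e\ni u}x^i_e(a)$ is the same for all tokens $a$ of row $u$ whose equation involves $\lambda_i$. Similarly $Y^j_v=\sum_{f\ni v}y^j_f(a)$ is well defined. Set

$$\lambda=\sum_uX_u,\qquad \mu=\sum_vY_v.$$

Fix a certified equation $\ell$ and one token $a_{uv}$ in each of its cells. Put $\bar z_{ef}=z_{ef}+B(x_e,y_f)$, and consider

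$$Z=\sum_{u,v}\ \sum_{e\ni u,\ f\ni v}z_{ef}(a_{uv}),\qquad \bar Z=\sum_{u,v}\ \sum_{e\ni u,\ f\ni v}\bar z_{ef}(a_{uv}).$$

Group the terms of $Z$ by the pair $(e,v)$. For $e=\{u,u'\}$ the group is $\sum_{f\ni v}(z_{ef}+z'_{ef})$, taken at $a_{uv}$ and $a_{u'v}$. Since $\sum_{f\ni v}(y_f+y'_f)=0$, this equals $\sum_{f\ni v}\zeta_{ef}$ by (3.1). Condition (C) therefore gives $Z=\beta$.

The last identity of (3.1) can also be written as

$$\zeta_{ef}=\bar z_{ef}+\bar z'_{ef}+B(x_e+x'_e,\,y'_f).\tag{3.2}$$

Group the terms of $\bar Z$ by the pair $(u,f)$. Since $\sum_{e\ni u}(x_e+x'_e)=0$ for two tokens in row $u$, each group equals the sum in (D). Hence $\bar Z=0$, and

$$\beta=Z+\bar Z=\sum_{u,v}B(X_u,Y_v)=B(\lambda,\mu).$$

Thus $(\lambda,\mu)$ solves all the certified equations.

Finally, for any core equation $\ell$ that involves $\lambda_i$, and any tokens $a_u\in(\ell,u,1)$, (3.1) gives

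$$\lambda_i=\sum_{u<u'}\xi^i_{\{u,u'\}}(a_u,a_{u'}).\tag{3.3}$$

The analogous formula holds for $\mu_j$. Every unknown occurs in the core, so the solution is the same whichever claim is adjoined. Formula (3.3) computes $w$, and it shows that $\mathit{Out}$ has the value $\mathit{out}(w)$. □

### 3.3. Completeness

We now build certifying scenes. Let $w$ be admissible, with solution $(\lambda,\mu)$. Let $c\in\{0,1\}^k$ satisfy $c_j\le q_j(w)$ for all $j$. The core equations and the claims with $c_j=1$ are called *active*. Fix a *filler*, which is either "obscured" or 1.

We shall need several presentations of the same scene.

**Definition.** A *gauge* $\gamma=(r,r',t,t')$ consists of a row $r$, a column $r'$, and bits $t_{ev}$ and $t'_{uf}$, such that for all $u,v$

$$\sum_{e\ni u}t_{ev}+\sum_{f\ni v}t'_{uf}=[(u,v)=(1,1)]+[(u,v)=(r,r')].\tag{3.4}$$

A cell $(\ell,u,v)$ is *clear* in $\gamma$ if $u\ne r$ and $v\ne r'$.

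The number of gauges depends only on $m$. One of them is $\gamma_0=(1,1,0,0)$.

The scene $\sigma_\gamma(w,c)$ has one token for each site. If the cell $(\ell,u,v)$ is active or clear, its tokens are all assignments $(x,y,z)$ of bits to the sites it owns that satisfy

$$
\begin{aligned}
\sum_{e\ni u}x_e&=[u=r]\,\lambda|_{I_\ell},\\
\sum_{f\ni v}y_f&=[v=r']\,\mu|_{J_\ell},\\
\sum_{f\ni v}z_{ef}&=\beta\,\big(t_{ev}+[u=v=1,\ e=e_0]\big)&&\text{for each }e\ni u,\\
\sum_{e\ni u}\big(z_{ef}+B(x_e,y_f)\big)&=\beta\,t'_{uf}&&\text{for each }f\ni v.
\end{aligned}\tag{3.5}
$$

Once $x$ and $y$ satisfy the first two lines, the last two prescribe the row and column sums of the $(m-1)\times(m-1)$ matrix $z$. By (3.4), the two prescribed totals differ by

$$\big(\beta+B(\lambda,\mu)\big)\,[(u,v)=(r,r')],$$

which is zero for an active or clear cell. Such a cell therefore has exactly

$$2^{(|I_\ell|+|J_\ell|)(m-2)+(m-2)^2}$$

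tokens. Each remaining cell of equation $\ell$ receives this same number of dummy tokens. The total number $n$ of tokens is $\Theta(h)$ and depends only on the task and $m$.

The relation $\prec$ orders the sites and cells as listed, and does not distinguish tokens within a cell. If $a$ or $a'$ belongs to an inactive equation, $\mathit{Diff}(p,a,a')$ is the filler. Otherwise it is given by (3.1) when $p$ is a site owned by both, and is 0 in all other cases. We write $\sigma(w,c)$ for $\sigma_{\gamma_0}(w,c)$.

**Proposition 2.** *In $\sigma(w,c)$ the sentence $\mathit{Core}$ is true, $\mathit{Out}$ equals $\mathit{out}(w)$, and $\mathit{Claim}_j$ is true exactly when $c_j=1$.*

**Proof.** Consider the active equations. Condition (A) follows by expanding (3.1). Condition (B) follows from the first two lines of (3.5). Condition (C) follows from the third line and (3.1), and (D) from the fourth line and (3.2). In both cases the bilinear terms cancel by (B). The sum in $\mathit{Out}$ is $\sum_u[u=r]\lambda_{\mathit{out}}=\mathit{out}(w)$.

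The labels of an inactive claim are either undetermined or all equal to 1. The latter violates (A) with $a=a'=a''$. □

### 3.4. Secrecy

The system (3.5) mentions $w$ only in row $r$ and column $r'$. The next fact lets us move that row and column out of the way.

**Fact 3.1.** *Let $\gamma=(r,r',t,t')$ be a gauge and let $r_1\ne r$. There is a gauge $\gamma_1$ with row $r_1$ and column $r'$, depending only on $\gamma$ and $r_1$, and an isomorphism $\sigma_\gamma(w,c)\to\sigma_{\gamma_1}(w,c)$. The isomorphism preserves every level and is the identity on cells that are clear in both gauges. The same holds for a change of column.*

**Proof.** Let $e=\{r,r_1\}$. Obtain $\gamma_1$ by replacing $r$ with $r_1$ and flipping $t_{er'}$. This preserves (3.4). On every active token in row $r$ or $r_1$, make the substitution

$$x_e\mapsto x_e+\lambda|_{I_\ell},\qquad z_{ef}\mapsto z_{ef}+B(\lambda,y_f)\quad\text{for all }f\ni v.$$

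The first line of (3.5) changes as required. The sum in the third line changes, for this $e$, by $B(\lambda,\mu)[v=r']=\beta[v=r']$, which matches the flip. The second and fourth lines are unchanged.

Two active tokens that share a site involving this row edge are both altered. Their labels $\xi_e$ are therefore preserved, and $\zeta_{ef}$ changes by

$$B(\lambda,y_f)+B(\lambda,y'_f)+B(\lambda,y_f+y'_f)=0.$$

To move the column from $r'$ to $r'_1$, let $f=\{r',r'_1\}$ and flip $t'_{rf}$. Substitute $y_f\mapsto y_f+\mu|_{J_\ell}$ on the active tokens in those two columns. The second line of (3.5) changes as required. The sum in the fourth changes, for this $f$, by $\beta[u=r]$, again matching the flip. The labels involve $y_f$ only through $y_f+y'_f$, so they are preserved.

In either case, an inactive cell that is clear in both gauges has the same system (3.5) in both, and we map it identically. On the other inactive cells any bijection will do, since no relation distinguishes the tokens within such a cell. □

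**Proposition 3.** *Given a task, a filler and an $\alpha$-variable program of $s$ lines, one can construct in polynomial time a circuit of $O(sn^\alpha)$ threshold gates with the following property. For every admissible $w$ and every $c\le q(w)$, the circuit computes from $c$ alone the outputs of the program on $\sigma(w,c)$. If the program is monotone and the filler is "obscured", all weights in the circuit are nonnegative.*

The construction does not require that an admissible input be known, or even that one exist.

**Proof.** Call a token clear in $\gamma$ if it is a site token or lies in a clear cell. By (3.5), the clear tokens can be listed without knowing $w$ or $c$. For each line $L$, gauge $\gamma$ and $\alpha$-tuple $\bar a$ of clear tokens, we build a gate $\langle L,\gamma,\bar a\rangle$ that computes the value of $L(\bar a)$ in the *whole* scene $\sigma_\gamma(w,c)$. We proceed by induction on the lines.

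An atomic test on clear tokens is a known function of at most two bits of $c$, namely those saying whether their equations are active. If the filler is "obscured", this function is a constant or a conjunction of those bits. If the filler is 1, it may also be the negation of such a conjunction. Lines of types (b) and (c) are computed from earlier gates for the same gauge.

Now consider $\exists^{\ge j}a_i\,L$. We count the witnesses in each level $K$ separately. The other $\alpha-1=m-2$ tokens of $\bar a$ occupy at most $m-2$ rows, so some row $r_1\ne r$ is unoccupied. Similarly some column $r'_1\ne r'$ is unoccupied. If $K$ lies in row $r$, move the row of the gauge to $r_1$. If $K$ lies in column $r'$, then move the column to $r'_1$. Let $\gamma_K$ be the resulting gauge.

The level $K$ is clear in $\gamma_K$. The other $\alpha-1$ tokens stay clear throughout, so the isomorphisms of Fact 3.1 fix them, and these isomorphisms map $K$ onto $K$. Every line is invariant under isomorphism. The number of witnesses in $K$ is therefore the integer sum

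$$\sum_{a\in K}\big\langle L,\ \gamma_K,\ \bar a[a_i:=a]\big\rangle,$$

where $a$ ranges over the tokens of $K$ in the gauge $\gamma_K$. One threshold gate with unit weights compares the total over all $K$ with $j$.

An output is read in the gauge $\gamma_0$ at any tuple of site tokens. □

### 3.5. The cost of lowering the arity

In the next three theorems the claims come in pairs $q_i^+,q_i^-$. We write

$$\mathit{Valid}\ :=\ \mathit{Core}\wedge\bigwedge_i(\mathit{Claim}_i^+\vee \mathit{Claim}_i^-).$$

#### 3.5.1. Obscured scenes

A *monotone real circuit* has gates of fan-in at most two that compute arbitrary nondecreasing real functions. We use the following theorem of Pudlák [18].

**Fact 3.2.** *Let $\kappa=\lfloor\frac18(N/\log N)^{2/3}\rfloor$. A monotone real circuit on $N$-vertex graphs that outputs 1 on all $\kappa$-cliques and 0 on all $(\kappa-1)$-colourable graphs has $2^{\Omega((N/\log N)^{1/3})}$ gates.*

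**Theorem 1.** *Let $\alpha\ge3$, and adopt the conventions of Section 2. For infinitely many $n$ there are an acyclic rule set $S$ and a symmetric distribution $D$ on obscured scenes with $n$ tokens such that:*

(i) *$S$ has arity $\alpha+1$ and $O(n^3)$ rules;*

(ii) *$S$ is equivalent, on every number of tokens, to an acyclic rule set of arity 3;*

(iii) *every rule set of arity $\alpha$ with at most $2^{n^{1/7}}$ rules agrees with $S$ about acceptance with probability at most $\frac12+2^{-n^{1/7}}$ under $D$.*

**Proof.** The input of the task consists of a bit $b$, a graph $p$ on $N$ vertices, and a witness. It is admissible if $b=1$ and the witness is a $\kappa$-clique in $p$, or if $b=0$ and the witness is a proper $(\kappa-1)$-colouring of $p$. Put $\mathit{out}=b$. For each pair $i$ of vertices put

$$q_i^+=b\vee p_i,\qquad q_i^-=\neg b\vee\neg p_i.$$

The size of the task, and hence $n$, is $\Omega(N^2)$ and $O(N^2\log N)$. Let $S$ be the rule set given by Fact 2.1 for $\mathit{Valid}\wedge \mathit{Out}$. This proves (i).

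For (ii), we show that $S$ accepts exactly the scenes in which the three-variable sentence

$$\mathit{Valid}\ \wedge\bigvee_{\kappa\text{-cliques }Q}\ \ \bigwedge_{i\text{ an edge of }Q}\mathit{Claim}_i^+\tag{3.6}$$

is true. Suppose that $\mathit{Valid}$ is true, and take $b$ and $p$ from Proposition 1. Let $H$ be the graph of the pairs $i$ for which $\mathit{Claim}_i^+$ is true. If $b=0$, then $H\subseteq p$, so $H$ is $(\kappa-1)$-colourable and has no $\kappa$-clique. If $b=1$, then $\mathit{Claim}_i^-$ is true for no edge $i$ of $p$. Hence $H\supseteq p$, and $H$ has a $\kappa$-clique. Since $\mathit{Out}=b$, this proves (ii).

For (iii), let $T$ consist of the $\kappa$-cliques, labelled 1, and the $(\kappa-1)$-colourable graphs, labelled 0. Put $\delta=2^{-n^{1/7}}$. Call a circuit *small* if it has at most $\delta^{-3}$ threshold gates, all with nonnegative weights.

For large $N$ there is a distribution on $T$ under which every small circuit is correct with probability at most $\frac12+\delta$. Otherwise, by the minimax theorem, some random small circuit would be correct on each member of $T$ with probability greater than $\frac12+\delta$. By Hoeffding's inequality, the majority of $\lceil N^2/\delta^2\rceil$ independent copies would err on any one member with probability at most $e^{-2N^2}$. As $|T|\le2^{N^2}$, some such majority would be correct on all of $T$. Computing its weighted sums one term at a time gives a monotone real circuit of size $2^{O(n^{1/7})}$. This contradicts Fact 3.2, because $n^{1/7}=o((N/\log N)^{1/3})$.

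Draw $p$ from this distribution, and let $w$ consist of its label $b$, the graph $p$ and a witness. Take

$$c^+=p,\qquad c^-=\begin{cases}\neg p&\text{if }b=1,\\ \mathbf 1&\text{if }b=0,\end{cases}$$

where $\mathbf 1$ is the all-ones vector. Then $c\le q(w)$. Form $\sigma(w,c)$ with the filler "obscured", and permute its tokens uniformly at random. This defines $D$. By Proposition 2, $S$ accepts the scene exactly when $b=1$.

Let $S'$ have arity $\alpha$ and at most $1/\delta$ rules. Fact 2.2 and Proposition 3 give a monotone circuit $C(c^+,c^-)$ of $O(\delta^{-2}n^{2\alpha})$ threshold gates that decides whether $S'$ accepts. For large $N$ the circuit $C(p,\mathbf 1)$ is small. If $b=0$, it gives the same answer as $S'$. If $b=1$ and $S'$ accepts, it outputs 1 by monotonicity. So it is correct whenever $S'$ agrees with $S$, and (iii) follows. □

#### 3.5.2. Complete scenes

The last proof used the fact that deduction cannot draw a conclusion from a value being obscured. On complete scenes that restriction gives no leverage, and we can identify exactly what is needed in its place.

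**Definition.** Boolean circuits $V_0(p,w_0)$ and $V_1(p,w_1)$ form a *disjoint pair* if the sets $A_b=\{p:\exists w_b\ V_b(p,w_b)=1\}$ are disjoint. An *interpolant* is a circuit that outputs $b$ on $A_b$ for $b=0,1$. We say that *interpolants have polynomial size* if every disjoint pair has an interpolant of size bounded by one fixed polynomial in the size of the pair.

This statement follows from $\mathrm{NP}\subseteq\mathrm{P/poly}$, and it implies $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$; see [15]. We shall also use the fact that every threshold function has a Boolean circuit of size polynomial in its number of arguments. This holds because its weights can be taken to be integers of polynomial length [16].

**Theorem 2.** *For each $\alpha\ge3$, under the conventions of Section 2 and over the base relations $\prec$ and $\mathit{Diff}$, the following are equivalent.*

(a) *Interpolants have polynomial size.*

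(b) *Whenever a rule set $S$ of arity $\alpha+1$ is weakly equivalent on $n$ tokens to some rule set of arity $\alpha$, it is weakly equivalent to one of arity $\alpha$ with $(n+|S|)^{O(1)}$ rules.*

**Proof.** Assume (b), and let $V_0,V_1$ be a disjoint pair. Use the task with input $(b,p,w_0,w_1)$ and

$$\mathit{ok}=V_b(p,w_b),\qquad \mathit{out}=b,\qquad q_i^+=p_i,\qquad q_i^-=\neg p_i.\tag{3.7}$$

Let $S$ be the rule set for $\mathit{Valid}\wedge \mathit{Out}$. In a complete scene satisfying $\mathit{Valid}$, Proposition 1 shows that the values of the sentences $\mathit{Claim}_i^+$ spell out $p$, that $p\in A_b$, and that $\mathit{Out}=b$. By disjointness, $\mathit{Out}$ can be replaced by a Boolean combination of these sentences saying that $p\in A_1$. So $S$ has a weak equivalent of arity 3.

By (b), it has one of arity $\alpha$ and polynomial size. Apply Fact 2.2 and Proposition 3 to that rule set, with filler 1 and $c=(p,\neg p)$. By Proposition 2, the resulting circuit outputs $b$ on $A_b$. Replacing its threshold gates by Boolean circuits proves (a).

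For the converse we use the method of ordered refinement [1,5]. Put $M=n^\alpha$. We maintain $\alpha$-variable formulas $P_1,\dots,P_M$ that partition the $\alpha$-tuples, with the nonempty parts first. Initially $P_1$ contains all tuples.

To *split* by a formula $Q$, form the list

$$P_1\wedge Q,\quad P_1\wedge\neg Q,\quad P_2\wedge Q,\quad P_2\wedge\neg Q,\quad\dots$$

Record which entries are nonempty, and move those to the front, in order, to obtain the new $P_1,\dots,P_M$. Each recorded bit is an $\alpha$-variable sentence. The new position of an entry is computed from these bits by a Boolean circuit of polynomial size. Hence one split adds polynomially many subformulas.

First split by every atomic formula. Then perform $M$ rounds, each of which splits by all the formulas $\exists a_i\,P_j$ formed at its start. Let $\mathit{rec}(\sigma)$ be the string of all recorded bits. The number of parts can increase at most $M-1$ times, and a round that changes nothing is followed only by such rounds. So the last round changes nothing.

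Suppose that $\mathit{rec}(\sigma)=\mathit{rec}(\sigma')$. Then each atomic formula, and each formula $\exists a_iP_j$ for a final part $P_j$, is a union of final parts with the same indices in both scenes. By induction this holds for every $\alpha$-variable first-order formula. On complete scenes every line of a plain program is such a formula, up to renaming of bound variables. By Fact 2.2, no rule set of arity $\alpha$ distinguishes $\sigma$ from $\sigma'$.

Now let $S$ be as in (b). Let $V_b(p,\sigma)$ test that $\mathit{rec}(\sigma)=p$ and that the acceptance bit of $S$ on the complete scene $\sigma$ is $b$. These circuits have size $(n+|S|)^{O(1)}$, and we have just shown that they form a disjoint pair. By (a) they have a small interpolant. Applying it to the sentences that define $\mathit{rec}$, and using Fact 2.1, gives the required rule set. □

#### 3.5.3. Fixed-point logic with counting

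Since Proposition 3 allows counting, it also bears on some questions of finite model theory. Let $C^\alpha$ be first-order logic with $\alpha$ variables and counting quantifiers. Let $C^\alpha_{\infty\omega}$ be its extension by infinite conjunctions and disjunctions, and $L^\alpha_{\infty\omega}$ the same extension without counting. We write FPC for fixed-point logic with counting. Every FPC-definable class of finite structures is decidable in polynomial time and definable in some $C^\alpha_{\infty\omega}$. The question is whether the converse holds.

We use two standard results, for which see [17].

**Fact 3.3.** *Fix a finite relational vocabulary.*

(i) *For every FPC sentence, and every string FPC-definable on the number sort, there is an $\alpha$ such that an $\alpha$-variable program computing it on $n$-element structures can be constructed in time polynomial in $n$.*

(ii) *For each $\alpha$ there is an FPC-definable string $\mathit{Inv}_\alpha(\sigma)$, at least as long as the number of elements of $\sigma$, that coincides on two structures exactly when they are $C^\alpha$-equivalent. Every polynomial-time property of this string is FPC-definable.*

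The program in (i) is the usual translation into bounded-variable logic, with shared subformulas. One substitutes values for the number variables and unrolls the stages of each fixed point.

**Theorem 3.** *The following are equivalent, where classes range over all finite relational vocabularies.*

(a) *Any two disjoint NP languages are separated by a language in P.*

(b) *Every polynomial-time class of finite structures that is definable in some $C^\alpha_{\infty\omega}$ is definable in FPC.*

(c) *Every polynomial-time class of finite structures that is definable in $L^3_{\infty\omega}$ is definable in FPC.*

*In particular, (b) and (c) are false if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$.*

**Proof.** For a class as in (b), the invariants of its members and those of its nonmembers form disjoint NP languages. So (a) implies (b) by Fact 3.3(ii). Clearly (b) implies (c).

Assume (c), and let $A_0,A_1$ be disjoint NP languages. For each input length $d\ge1$, form the task (3.7) from uniform verifying circuits. Add two unary base relations $U_1,U_2$. For each $m\ge4$, let $\mathcal K_{d,m}$ consist of the complete scenes in which $U_1$ is the $d$th level, $U_2$ is the $m$th level, and $\mathit{Valid}\wedge \mathit{Out}$ holds for this task and this $m$. There are at least $\max(d,m)$ listed levels, and they are disjoint and nonempty. So a scene belongs to at most one of these classes. Let $\mathcal K$ be their union.

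As in the proof of Theorem 2, each $\mathcal K_{d,m}$ is defined by a three-variable sentence. Hence $\mathcal K$ is definable in $L^3_{\infty\omega}$.

It is also decidable in polynomial time. We compute the levels, read off $d,m\le n$, and evaluate the three-variable sentence $\mathit{Valid}$. If it holds, we evaluate $\mathit{Out}$ by (3.3), for which a single choice of tokens suffices.

By (c) and Fact 3.3(i), $\mathcal K$ is decided by uniformly constructible $\alpha$-variable programs for some $\alpha\ge3$. Take $m=\alpha+1$. The proof of Proposition 3 is unaffected by $U_1$ and $U_2$, since each is a known level. With filler 1 and $c=(p,\neg p)$, it gives a polynomial-time algorithm that outputs $b$ on $A_b$. □

An *inverter* maps $\mathit{Inv}_\alpha(\sigma)$ to some structure having that invariant. A *canonization* maps each structure to a $C^\alpha$-equivalent one, and maps equivalent structures to identical outputs. Both exist in polynomial time for two variables [17].

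**Theorem 4.** *Let $\alpha\ge3$, and consider structures with one binary and one ternary relation. A polynomial-time inverter for $\mathit{Inv}_\alpha$ implies $\mathrm P=\mathrm{NP}$. A polynomial-time canonization for $C^\alpha$ implies that the polynomial hierarchy collapses.*

**Proof.** Regard an instance of circuit satisfiability as a task with no claims, and write $\sigma(w)$ for its scenes. Choose $m\ge4$ so that $\mathit{Inv}_\alpha$ is computed by $(m-1)$-variable programs. Proposition 3 computes in polynomial time a string that equals $\mathit{Inv}_\alpha(\sigma(w))$ for every satisfying input $w$.

Run the inverter on this string for its allotted time. If the circuit is satisfiable, the result satisfies the three-variable sentence $\mathit{Core}$. If it is not, then by Proposition 1 no structure does. This decides satisfiability.

Given a canonization, guess a satisfying input $w$, canonize $\sigma(w)$, and extract a satisfying input from the result by Proposition 1. All the scenes $\sigma(w)$ are $C^\alpha$-equivalent, so every successful guess produces the same output. Hemaspaandra, Naik, Ogihara and Selman [13] proved that the polynomial hierarchy collapses if satisfying assignments can be computed by such a single-valued nondeterministic polynomial-time procedure. □

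## 4. Related work

*Arity and succinctness.* Hierarchy theorems [3,9] exhibit concepts that are undefinable with few variables or small arity. For definable concepts, Grohe and Schweikardt [11] found an exponential gap in formula size between three and four variables on linear orders. Vinall-Smeeth [21] found such gaps between consecutive numbers of variables in existential-positive logic. Those bounds concern formulas, which cannot reuse intermediate results as rules do. Bounds on quantifier depth, such as [2], survive reuse but are polynomial in $n$. Indeed, the refinement in Theorem 2 shows that two complete scenes that can be distinguished at arity $\alpha$ can be distinguished with polynomially many rules. We know of no earlier bound superpolynomial in $n$ on the cost of lowering arity when reuse is allowed.

*Inversion and canonization.* The closest earlier result is that of Grohe [10]. For three or more variables *without* counting, he ruled out polynomial-time canonization unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, and he also treated inversion. Theorem 4 covers the counting logics. Hardness of inversion does not by itself supply an easy invariant property that is hard to compute from the invariant, which is what Theorems 2 and 3 require. To our knowledge the counting case and the question in Theorem 3 were open. The positive directions of Theorems 2 and 3 use established methods [1,5,17]. Disjoint NP pairs were studied by Grollmann and Selman [12].

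*Sources of the construction.* The coordinates $x$ and $y$ are the parity gadgets of Cai, Fürer and Immerman [3]. Moving the exceptional row away from the variables is the usual pursuit argument for them; see [6]. The face coordinates $z$ are what we add. Condition (A) is the multiplication law of a Heisenberg group, and Proposition 1 is in essence a cup product calculation. Proving secrecy by simulation comes from zero-knowledge proofs [7], and multiplying shared bits while hiding them from a bounded number of probes is the theme of [14]. Monotone circuit bounds have previously been applied to rule languages in the study of ontology rewriting [4,8].

## 5. Conclusion

The efficiency of robust logic requires knowledge that has small arity and a short description at the same time. We have shown that this is a stronger requirement than having each separately. On obscured scenes the difference is exponential, and it can arise from a single argument. On complete scenes it is superpolynomial exactly when interpolation is. Since the bounds concern the size of the rules, they apply equally to rules that are programmed and to rules that are learned.

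We have not tried to optimize the exponent $1/7$, and it would be interesting to know whether $2^{\Omega(n)}$ rules can be forced. The reduction from arity three to arity two is not covered, since condition (A) compares three tokens. It also remains to find natural conditions on a body of knowledge under which arity can be lowered cheaply.

## References

[1] S. Abiteboul, V. Vianu, Computing with first-order logic, J. Comput. System Sci. 50 (1995) 309–335.

[2] C. Berkholz, J. Nordström, Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps, in: Proc. LICS, 2016.

[3] J.-Y. Cai, M. Fürer, N. Immerman, An optimal lower bound on the number of variables for graph identification, Combinatorica 12 (1992) 389–410.

[4] B. Cuenca Grau, B. Motik, G. Stoilos, I. Horrocks, Computing Datalog rewritings beyond Horn ontologies, in: Proc. IJCAI, 2013; arXiv:1304.1402.

[5] A. Dawar, S. Lindell, S. Weinstein, Infinitary logic and inductive definability over finite structures, Inform. and Comput. 119 (1995) 160–175.

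[6] A. Dawar, D. Richerby, The power of counting logics on restricted classes of finite structures, in: Proc. CSL, 2007.

[7] S. Goldwasser, S. Micali, C. Rackoff, The knowledge complexity of interactive proof systems, SIAM J. Comput. 18 (1989) 186–208.

[8] G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev, The price of query rewriting in ontology-based data access, Artificial Intelligence 213 (2014) 42–59.

[9] M. Grohe, Arity hierarchies, Ann. Pure Appl. Logic 82 (1996) 103–163.

[10] M. Grohe, Canonization for $L^k$-equivalence is hard, in: Proc. CSL, 1997.

[11] M. Grohe, N. Schweikardt, The succinctness of first-order logic on linear orders, Logical Methods in Computer Science 1 (2005).

[12] J. Grollmann, A.L. Selman, Complexity measures for public-key cryptosystems, SIAM J. Comput. 17 (1988) 309–335.

[13] L.A. Hemaspaandra, A.V. Naik, M. Ogihara, A.L. Selman, Computing solutions uniquely collapses the polynomial hierarchy, SIAM J. Comput. 25 (1996) 697–708.

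[14] Y. Ishai, A. Sahai, D. Wagner, Private circuits: Securing hardware against probing attacks, in: Proc. CRYPTO, 2003.

[15] D. Mundici, Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity, Ann. Pure Appl. Logic 27 (1984) 265–273.

[16] S. Muroga, Threshold Logic and Its Applications, Wiley, New York, 1971.

[17] M. Otto, Bounded Variable Logics and Counting: A Study in Finite Models, Lecture Notes in Logic, Vol. 9, Springer, Berlin, 1997.

[18] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, J. Symbolic Logic 62 (1997) 981–998.

[19] L.G. Valiant, Robust logics, Artificial Intelligence 117 (2000) 231–253.

[20] L.G. Valiant, Enhanced and efficient reasoning in large learning models, arXiv:2605.14036, 2026.

[21] H. Vinall-Smeeth, From quantifier depth to quantifier number: Separating structures with $k$ variables, in: Proc. LICS, 2024.
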